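\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A one--variable view of the unfeasibility\\ of perfect learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heintz, Ocar, Pardo, Rojas Paredes and Segura showed that neural networks with logistic, tanh or sin activation functions admit no differentiable perfect learning algorithm when the data outnumber the parameters. We derive their theorem in a few lines, and for data of every length, from the fact that a derivative vanishes at a maximum.

\medskip
\noindent\textbf{\textit{MSC Subject classification:}} 68T07, 68Q32
\end{abstract}

\section{Introduction}

This note is concerned with the question whether optimal parameters of a neural network can be chosen as a differentiable function of the training data. Following Heintz, Ocar, Pardo, Rojas Paredes and Segura \cite{HOPRS}, we call a learning algorithm perfect if it returns a global minimizer of the quadratic error whenever there is one. Their main result \cite[Theorem 4]{HOPRS} says that such an algorithm cannot be differentiable if the activation functions are logistic, tanh or sin and there are more data than parameters. Its proof uses the chain rule to reduce the problem to the nonvanishing of the determinants $\det(g(A_iB_j))$, where $g$ is an activation function. These are then treated by two inductions, one for sin and one, based on differential equations, for logistic and tanh.

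Our aim is a proof which needs none of these steps. We give all data the same label $c$ and watch the output of the trained network at one data point. This output equals $c$ for $0<c<1$ and never exceeds $1$, so it cannot be differentiable at $c=1$. The argument is the same for the three activation functions, for every depth and for every length of the data.

In the networks of \cite{HOPRS} the output neuron has an activation function too, and our proof relies on this. The lemmas of \cite{HOPRS} also allow other output functions, for instance a linear one, and they need differentiability at a single point only. We recover these refinements by a separate short argument after the theorem.

\bigskip

Obstructions of this kind have a history in approximation theory. Girosi and Poggio \cite{GP90} observed that a best approximation by logistic networks of a given size need not exist. The underlying lack of closedness was studied in function spaces by Petersen, Raslan and Voigtlaender \cite{PRV}, and on finite samples by Lim, Micha\l ek and Qi \cite{LMQ}. Kainen, K\r{u}rkov\'a and Vogt \cite{KKV99} showed that best approximation by networks with one hidden layer cannot be continuous. Christof \cite{Ch} proved a discontinuity theorem for finite samples and arbitrary depth, and Christof and Kowalczyk \cite{CK} derived related results from the universal approximation theorem. These works concern networks whose output layer is affine, and we use none of their results. We have not seen the argument of Lemma \ref{main lemma} below applied to this question before.

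For a survey of approximation and interpolation by neural networks the reader may consult \cite{P99}.

\section{A short proof of unfeasibility}

We consider a layered architecture with inputs $X=(X_1,\dots,X_n)$, with $L\geq 1$ hidden layers and with one output neuron. Each neuron adds a threshold to a weighted sum of the values of the preceding layer and applies its activation function. Activation functions are differentiable maps $\R\to\R$ and may vary from neuron to neuron. The weights and thresholds form a parameter vector $u\in\R^N$, and the corresponding network computes
\[
o_u(X)=f(s+v\cdot Y).
\]
Here $f$, $s$ and $v$ are the activation function, the threshold and the weights of the output neuron, and $Y$ lists the values of the last hidden layer. By the chain rule, $o_u(X)$ is differentiable in $(u,X)$. The architecture written out in \cite{HOPRS} is the case $L=1$, where $m$ hidden neurons give $N=m(n+2)+1$.

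For $p\geq 1$ let $\mathcal U_p$ be the open subset of $\R^{p\times(n+1)}$ formed by the training data
\[
D=((\gamma_1,\zeta_1),\dots,(\gamma_p,\zeta_p))
\]
with distinct points $\gamma_j\in\R^n$ and arbitrary labels $\zeta_j\in\R$. As in \cite{HOPRS}, a learning algorithm is described by its specification, a map $\Pi:\mathcal U_p\to\R^N$, and is called differentiable if $\Pi$ is. The algorithm and its specification are \emph{perfect} if $\Pi(D)$ is a global minimizer of
\[
E_D(u):=\sum_{1\leq j\leq p}(\zeta_j-o_u(\gamma_j))^2
\]
for every $D$ for which a global minimizer exists. Let us say that $o_u$ \emph{fits} $D$ if $E_D(u)=0$. Since $E_D\geq 0$, a perfect specification has the following property:
\begin{equation}\label{fit}
\text{if some network $o_u$ fits $D$, then $o_{\Pi(D)}$ fits $D$.}
\end{equation}

\begin{lemma}\label{main lemma}
Suppose that $f\leq 1$ and that $f$ takes every value in $(0,1)$. Then for no $p\geq 1$ is there a differentiable perfect specification $\Pi:\mathcal U_p\to\R^N$.
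\end{lemma}

\begin{proof}
Suppose that $\Pi$ is one. Fix distinct points $\gamma_1,\dots,\gamma_p\in\R^n$ and put, for $c\in\R$,
\[
D_c:=((\gamma_1,c),\dots,(\gamma_p,c)),\qquad \varphi(c):=o_{\Pi(D_c)}(\gamma_1).
\]
The function $\varphi:\R\to\R$ is differentiable, and $\varphi\leq 1$ because $f\leq 1$. For $0<c<1$ a constant network, with $v=0$ and $f(s)=c$, fits $D_c$, so $\varphi(c)=c$ by \eqref{fit}. Hence $\varphi(1)=1$ and $\varphi'(1)=1$. Thus $\varphi$ has a maximum at $1$ with nonzero derivative, which is absurd.
\end{proof}

The ranges of the logistic function $1/(1+e^{-x})$, of tanh and of sin are $(0,1)$, $(-1,1)$ and $[-1,1]$. So Lemma \ref{main lemma} applies to each of them, and we have proved the following statement, which contains \cite[Theorem 4]{HOPRS}.

\begin{theorem}\label{main theorem}
Let an architecture with at least one hidden layer be given, each of whose activation functions is logistic, tanh or sin. Then it has no differentiable perfect learning algorithm for training data of length $p$. This holds for every $p\geq 1$, and in particular whenever $p$ exceeds the number of parameters.
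\end{theorem}

\bigskip

We turn to the refinements announced in the introduction, on which Theorem \ref{main theorem} does not depend. They matter if the output neuron is linear, or if one admits only labels close to $f(0)$. It is here that the number of parameters plays a role.

Suppose that every hidden layer contains a neuron whose activation function is logistic, tanh or sin. Select one such neuron per layer, let $g$ be the composition of their activation functions in the order of the layers, and put $h:=g-g(0)$. Each of the three functions is bounded and maps $[0,1]$ into itself in a strictly increasing way. Therefore $h$ is continuous, bounded and strictly increasing on $[0,1]$, with $h(0)=0$. Given $a,b\in\R$, put the weights $b,1,\dots,1,a$ on the path from $X_1$ through the selected neurons to the output, take $s=-ag(0)$, and set all other parameters to zero. The resulting network computes
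\begin{equation}\label{path}
f(a\,h(bX_1)).
\end{equation}

The second paragraph of the next proof is the chain rule argument of \cite[Lemma 1]{HOPRS}. The first paragraph replaces both inductions of that paper by a matrix which becomes triangular in the limit. Similar limits are a known device in network interpolation, see for instance \cite{HB98}.

\begin{proposition}\label{local}
With these hidden layers, let $f$ be any differentiable function with $f'(0)\neq 0$, and let $p>N$. Then there are distinct $\gamma_1,\dots,\gamma_p\in\R^n$ such that no perfect specification is differentiable at $((\gamma_1,f(0)),\dots,(\gamma_p,f(0)))$.
\end{proposition}

\begin{proof}
Let $H$ be the $p\times p$ matrix with entries $H_{ij}:=h(\varepsilon^{j-i})$. As $\varepsilon\downarrow 0$, all entries stay bounded and those above the diagonal tend to $0$. Every term of $\det H$ except the diagonal one contains an entry above the diagonal, so $\det H\to h(1)^p\neq 0$. Fix $\varepsilon\in(0,1)$ such that $H$ is invertible and put $\gamma_j:=(\varepsilon^j,0,\dots,0)$.

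Let $\Pi$ be perfect, and define $\theta:\R^N\to\R^p$ and $\psi:\R^p\to\R^N$ by
\[
\theta(u):=(o_u(\gamma_1),\dots,o_u(\gamma_p)),\qquad
\psi(\zeta):=\Pi((\gamma_1,\zeta_1),\dots,(\gamma_p,\zeta_p)).
\]
For $1\leq i\leq p$ and $a\in\R$, the network \eqref{path} with $b=\varepsilon^{-i}$ fits the labels $z_i(a):=(f(aH_{i1}),\dots,f(aH_{ip}))$. Hence $\theta(\psi(z_i(a)))=z_i(a)$ by \eqref{fit}. At $a=0$ all the curves $z_i$ pass through $z:=(f(0),\dots,f(0))$. If $\psi$ were differentiable at $z$, the linear map $d\theta(\psi(z))\circ d\psi(z)$ would fix the vectors $z_i'(0)=f'(0)(H_{i1},\dots,H_{ip})$, which form a basis of $\R^p$. But its rank is at most $N<p$.
\end{proof}

\section{Outlook}

Perfectness entered our proofs only through \eqref{fit}. The quadratic error may therefore be replaced by any nonnegative error function which vanishes exactly when the network reproduces all labels. On the other hand, we make no claim about algorithms which minimize the error only approximately.

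One may also ask whether Theorem \ref{main theorem} remains true for specifications which are merely continuous. If $f$ is logistic or tanh it does, since $\varphi(1)=1$ already contradicts $f<1$. If $f=\sin$, some condition on $p$ is needed: for $p=1$ the choice $v=0$, $s=\arcsin(\max\{-1,\min\{\zeta_1,1\}\})$, with all other parameters zero, is continuous and perfect.

The condition $p>N$ is enough. This follows from the oscillation which lies behind the classical example of a sine family of infinite VC dimension \cite{V95}. Suppose that $\Pi$ is continuous and perfect. Fix $0<x_1<\dots<x_p<1$, and let $D$ have the points $\gamma_j=(x_j,0,\dots,0)$ and any labels $\zeta_j\in[-1,1]$. For small $\delta>0$, choose $a$ so large that $ah$ increases by at least $2\pi$ on each interval $[x_j,x_j+\delta]$. Then $\sin(ah)$ takes the value $\zeta_j$ in the $j$th interval. In view of \eqref{path}, $D$ is thus a limit of data which some network fits. The continuous function $D'\mapsto E_{D'}(\Pi(D'))$ vanishes at these data, and hence at $D$. So the image of the smooth map $u\mapsto(o_u(\gamma_1),\dots,o_u(\gamma_p))$ contains $[-1,1]^p$. This is impossible, because for $N<p$ the image of a smooth map $\R^N\to\R^p$ has measure zero \cite[Corollary 6.11]{L13}. Under the hypotheses of \cite[Theorem 4]{HOPRS}, a perfect learning algorithm therefore cannot even be continuous.

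\end{document}
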